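# A Tight Lower Bound for Deterministic Fejér Monotone Methods with Extrapolated Steps for the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

Dang and Gao (2012) introduced an extrapolated algorithm for the multiple-set split feasibility problem. Among its first $n$ iterates, the best value of the proximity function is $O(1/n)$, whereas Nesterov's method gives $O(1/n^2)$. We show that memory, other search directions and averaging of the output cannot close this gap while two features of the algorithm are kept. We consider deterministic methods that evaluate projections only at their iterates, and problems of dimension $n+1$. If the iterates are Fejér monotone and each step is at least a fixed fraction of the extrapolated step in length, then any output has worst-case value $\Omega(1/n)$. The extrapolated algorithm therefore has the optimal order in this class. If only one step in every $q$ is that long, with $q$ fixed, the bound holds up to a factor $\sqrt{\log n}$. Without any condition on step lengths, a method that always decreases the squared distance to each solution by the amount guaranteed for the unrelaxed extrapolated step has worst-case value $\Omega(n^{-3/2})$.

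## 1. Introduction

Let $C_1,\dots,C_t\subset\mathbb R^N$ and $Q_1,\dots,Q_r\subset\mathbb R^M$ be closed convex sets, and let $A$ be an $M\times N$ matrix. The multiple-set split feasibility problem (MSSFP) asks for a point of

$$S=\{x:\ x\in C_i\text{ for all }i,\ Ax\in Q_j\text{ for all }j\}.\tag{1.1}$$

We assume $S\ne\emptyset$. The case $t=r=1$ goes back to [1]. Censor et al. [2] treated the general case by fixed gradient steps on the proximity function

$$p(x)=\frac12\sum_{i=1}^t\alpha_i\|x-P_{C_i}x\|^2+\frac12\sum_{j=1}^r\beta_j\|Ax-P_{Q_j}Ax\|^2,\tag{1.2}$$

where $P$ denotes projection and the positive weights sum to one. Its gradient has Lipschitz constant $L=\sum_i\alpha_i+\|A\|^2\sum_j\beta_j$. Following Pierra [3], Dang and Gao [4] lengthened the step:

$$x^{k+1}=x^k-s\max\{1/L,\lambda_k\}\nabla p(x^k),\qquad \lambda_k=\frac{2p(x^k)}{\|\nabla p(x^k)\|^2},\quad 0<s<2.\tag{1.3}$$

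The factor $\lambda_k$ is twice Polyak's step size [5]; see also [6]. The Cauchy–Schwarz inequality gives $\|\nabla p\|^2\le2Lp$, so the maximum in (1.3) always equals $\lambda_k$. The step thus has length $s\,\ell(x^k)$, where

$$\ell(x)=\frac{2p(x)}{\|\nabla p(x)\|},\qquad x\notin S.$$

The analysis in [4] rests on its estimate (3.12), namely

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-s(2-s)\,\ell(x^k)^2,\qquad z\in S.\tag{1.4}$$

Suppose that $\operatorname{dist}(x^0,S)\le R$. Summing (1.4) and using $\ell^2\ge2p/L$ yields

$$\min_{k<n}p(x^k)\le\frac{LR^2}{2s(2-s)\,n}.\tag{1.5}$$

Nesterov's method [7] achieves $O(LR^2/n^2)$ with the same number of projections. It is natural to ask whether (1.3) can be refined to approach this rate. The usual refinements are variable weights and relaxations [8], surrogate halfspaces [9], and memory of earlier halfspaces [10]. They aim at long steps while preserving Fejér monotonicity, which means that no step increases the distance to any solution.

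The closest lower bound we know is due to He et al. [11, Theorem 3.2]. They used a two-dimensional quadratic to show that the order $1/n$ is exact for gradient descent with a constant multiple of Polyak's step size. This settles (1.3) itself, but not its refinements. The bounds of Ma and Chen [12] and Jeong and Hong [13] concern gradient descent with predetermined step sizes. Goujaud et al. [14] proved an $\Omega(1/n)$ bound for all first-order methods, but on a class containing nonsmooth functions.

In this paper we allow arbitrary directions, unlimited memory and an arbitrary output. The methods are deterministic and evaluate projections only at their iterates, and the hard problems have dimension $n+1$. We prove three worst-case bounds.

1. Fejér monotone methods whose steps have length at least $c\,\ell(x^k)$, for a fixed $c\in(0,1]$, cannot improve the order $LR^2/n$ in (1.5) (Theorem 3.2).
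2. If such a step is required only once in every $q$ iterations, with $q$ fixed, the lower bound has order $LR^2/(n\sqrt{\log n})$ (Theorem 3.3).
3. Estimate (1.4) with $s=1$, the value singled out in [4], by itself forces a lower bound of order $LR^2/n^{3/2}$ (Theorem 4.1).

The first result cannot be proved with affine sets, on which some methods of the class do attain $O(1/n^2)$ (Example 5.4).

We use the resisting-oracle technique of Nemirovsky and Yudin [15]. Our problems resemble the smoothed maxima of affine functions in [16]. The additional difficulty is that a method with memory can move far along old directions while exploring new ones with short moves. We answer this by tilting each new facet against earlier steps. An inequality of Hardy type shows that the facet normals nevertheless remain well conditioned.

Section 2 defines the class of methods and collects four lemmas. Section 3 treats long steps, and Section 4 treats estimate (1.4). Section 5 contains examples.

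## 2. Preliminaries

A *method* is a deterministic rule that is given $A$, the weights, $x^0$, $n$ and a bound $R\ge\operatorname{dist}(x^0,S)$. At iteration $k$ it receives all the points $P_{C_i}x^k$ and $P_{Q_j}Ax^k$, and it chooses $x^{k+1}$ from everything received so far. After the evaluations at $x^0,\dots,x^{n-1}$ it returns a point $\hat x$, which need not be an iterate.

We consider the following conditions on a step from $x^k\notin S$, with $0<c\le1$:

- **(F)** $\|x^{k+1}-z\|\le\|x^k-z\|$ for all $z\in S$;
- **(E)** $\|x^{k+1}-x^k\|\ge c\,\ell(x^k)$;
- **(D)** $\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\ell(x^k)^2$ for all $z\in S$.

Algorithm (1.3) with $s=1$ satisfies all three.

We need these conditions only on *model problems*. A model problem has $t=r=1$, $C_1=\mathbb R^{n+1}$, $Ax=(x,0)\in\mathbb R^{n+2}$, $\alpha_1=\beta_1=1/2$, $x^0=0$ and

$$Q_1=Q=\operatorname{epi}f=\{(y,\tau):f(y)\le\tau\}.$$

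Here $f$ is a maximum of finitely many affine functions, and $S=\{f\le0\}$ contains a point of norm at most $R$. Then $L=1$ and $p(x)=\frac14\operatorname{dist}(Ax,Q)^2$. We call $P_QAx$ the *answer* at $x$, and write $e_0,\dots,e_n$ for the standard basis of $\mathbb R^{n+1}$.

Dilating both a problem and a method preserves (F), (E), (D) and $p/R^2$. It therefore suffices to prove each theorem for one convenient value of $R$.

**Lemma 2.1.** *Let $f=\max_if_i$ with finitely many affine $f_i$, and let $f(x)>0$.*

(1) *The projection $(y,\tau)$ of $(x,0)$ onto $\operatorname{epi}f$ satisfies $\tau=f(y)>0$. Some convex combination $g$ of the $f_i$ satisfies*

$$g(y)=\tau,\qquad y=x-\tau\nabla g.\tag{2.1}$$

(2) *Suppose that (2.1) holds with $g$ affine and $\tau>0$. Then $(y,\tau)=P_Q(x,0)$ for every closed convex $Q$ with $(y,\tau)\in Q\subseteq\operatorname{epi}g$. If $Q$ defines a model problem, then $\ell(x)=g(x)/\|\nabla g\|\ge\tau/\|\nabla g\|$.*

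*Proof.* The optimality conditions give $(x-y,-\tau)=\sum_i\nu_i(\nabla f_i,-1)$. The multipliers are nonnegative, not all zero, and supported on active constraints. Hence $\tau=\sum_i\nu_i$, and $g=\sum_i\nu_if_i/\tau$ proves (1).

Condition (2.1) says that $(y,\tau)$ is the projection onto the halfspace $\operatorname{epi}g$, which gives the first part of (2). Finally, $\ell(x)=(\|x-y\|^2+\tau^2)/\|x-y\|$ and $g(x)=\tau(1+\|\nabla g\|^2)$. □

**Lemma 2.2.** *If $S=\{z:f_i(z)\le0\text{ for all }i\}$ is a nonempty polyhedron with $f_i$ affine, then a step satisfying* (F) *is a nonnegative combination of the vectors $-\nabla f_i$.*

*Proof.* Let $z\in S$ and $\langle\nabla f_i,w\rangle\le0$ for all $i$. Apply (F) to $z+\mu w$ and let $\mu\to\infty$. This gives $\langle x^{k+1}-x^k,w\rangle\ge0$, and Farkas' lemma applies. □

The next lemma handles the arbitrary output.

**Lemma 2.3.** *Let $Q=\operatorname{epi}f$ define a model problem in which $f$ is independent of the last coordinate and some solution has $\|z\|^2\le R^2-1$. Suppose that the first $n$ answers $(y^k,\tau_k)$ received by a method satisfy $y^k\perp e_n$ and $\tau_k\ge1$. Then $p(\hat x)\ge1/8$ on some model problem.*

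*Proof.* Let $\hat x$ be the output on $Q$, and choose $e=\pm e_n$ with $\langle e,\hat x\rangle\le0$. Add to $Q$ the constraint $1-\langle e,y\rangle\le\tau$. All $n$ answers satisfy it, so the answers and the output are unchanged. We may take $z\perp e_n$, and then $z+e$ is a solution of norm at most $R$. The squared distance from $A\hat x$ to the new halfspace is at least $1/2$. □

The last lemma contains the Hardy-type inequalities. Vectors are compared coordinatewise, and $\varepsilon=10^{-3}$ throughout.

**Lemma 2.4.** *Let $K\ge1$ and $0=\xi^0\le\xi^1\le\dots\le\xi^k$ in $\mathbb R^n$. For $1\le i\le k$ put*

$$\delta^i=\xi^i-\xi^{i-1},\qquad \zeta^i=\xi^i+(1,\dots,1),\qquad X_i=\langle\delta^i,\zeta^i\rangle,$$

$$D_i=K+\varepsilon X_i,\qquad \phi_i=K^{1/2}D_i^{-3/2}.$$

*Let $\omega^i_j=\delta^i_j$ if $\zeta^i_j\le X_i$, and $\omega^i_j=0$ otherwise. Then, for all $w\in\mathbb R^n$:*

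(1) $\sum_iX_i\le\|\zeta^k\|^2$;

(2) $\langle\omega^i,\delta^i\rangle=\|\omega^i\|^2\ge\|\delta^i\|^2-1$;

(3) $\sum_i\phi_i\langle\omega^i,w\rangle^2\le\varepsilon^{-1}\big(2+\log(K/\varepsilon)\big)\|w\|^2$;

(4) $\sum_{i:X_i>0}\langle\delta^i,w\rangle^2/X_i\le\|w\|^2\log\|\zeta^k\|$.

*Proof.* Property (1) follows from $\sum_iX_i\le\langle\xi^k,\zeta^k\rangle$. By the definition of $X_i$, the entries of $\delta^i$ with $\zeta^i_j>X_i$ sum to at most $1$. This proves (2).

For (3), let $\psi(x)=x^{-1}\min\{1,(K/(\varepsilon x))^{1/2}\}$. On the support of $\omega^i$ we have $D_i\ge\max\{K,\varepsilon\zeta^i_j\}$. Hence, by Cauchy–Schwarz,

$$\phi_i\langle\omega^i,w\rangle^2\le\phi_iX_i\sum_j\frac{\omega^i_jw_j^2}{\zeta^i_j}\le\varepsilon^{-1}\sum_j\delta^i_j\,\psi(\zeta^i_j)\,w_j^2.$$

Since $\psi$ is decreasing, $\sum_i\delta^i_j\psi(\zeta^i_j)\le\int_1^\infty\psi=2+\log(K/\varepsilon)$.

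For (4), use $\langle\delta^i,w\rangle^2\le X_i\sum_j\delta^i_jw_j^2/\zeta^i_j$ and $\sum_i\delta^i_j/\zeta^i_j\le\log\zeta^k_j$. □

## 3. The Hard Problem and the Lower Bound for Long Steps

Fix a method satisfying (F) and (E), and put

$$K=10^5c^{-2}\sqrt{1+\log(1/c)},\qquad R^2=50nK.$$

We build $Q$ in stages $k=0,\dots,n-1$. Stage $k$ produces a unit vector $a_k$, an affine function $g_k$, an answer $(y^k,\tau_k)$ and a *price* $\rho_k$. The sum of the prices will control the squared distance to the solution set. We write $Q^k=\operatorname{epi}\max\{g_0,\dots,g_k\}$.

*Construction 3.1.* Stage $k$ has four parts.

(a) If $k=0$, set $\xi^0=0$, $D_0=K$ and $\phi_0=1/K$, and call $0$ a *restart*. If $k\ge1$, let $x^k$ be the $k$th iterate of the method on $Q^{k-1}$, and write $x^k=\sum_{i<k}\xi^k_ia_i$. Pad $\xi^k$ with zeros to a vector in $\mathbb R^n$, and define $\delta^k,X_k,D_k,\phi_k,\omega^k$ as in Lemma 2.4. Call $k$ a restart if $D_k<\rho_{k-1}$. The restarts divide the indices into consecutive *rounds*.

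(b) Let $m$ be the last restart with $m\le k$, and set

$$\Lambda_k=\sum_{i=m}^kD_i,\qquad T_k=(1+2\phi_k)\Big(1+\frac6{\Lambda_k}\Big),\qquad u^k=\frac{4\phi_k\,\omega^k}{\|\omega^k\|^2},\qquad v^k=\frac{8\,\omega^m}{\Lambda_k\|\omega^m\|^2}.$$

Here $u^0=0$, and $v^k=0$ when $m=0$.

(c) For $\gamma\ge\sqrt{\phi_k}$, let $a(\gamma)$ be the unit vector in $\operatorname{span}\{e_0,\dots,e_k\}$ with positive $e_k$-component and

$$\gamma\langle a(\gamma),a_i\rangle=-(u^k_i+v^k_i),\qquad i<k.\tag{3.1}$$

Put $h(y)=T_k-\gamma\langle a(\gamma),y-x^k\rangle$. Apply Lemma 2.1(1) to $\max\{g_0,\dots,g_{k-1},h\}$ at $x^k$. This gives $y$, $\tau$ and $g$. Set

$$\rho(\gamma)=1/\max\{\gamma^2,\|\nabla g\|^2\}.$$

(d) Let $\gamma_k$ be the smallest $\gamma\ge\sqrt{\phi_k}$ with $\rho(\gamma)\le\Lambda_k$. Denote the corresponding objects by $a_k,h_k,y^k,\tau_k,g_k,\rho_k$.

The function $h_k$ is auxiliary. Only the combination $g_k$ becomes a constraint.

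**Theorem 3.2.** *Let $n\ge1$, $R>0$ and $0<c\le1$. Suppose that a method satisfies* (F) *and* (E) *at every step on all model problems. Then on some model problem*

$$p(\hat x)\ge\frac{10^{-8}c^2}{\sqrt{1+\log(1/c)}}\cdot\frac{LR^2}{n}.$$

*Proof.* We show by induction that stage $k$ is well defined and has the following properties.

- **(I1)** The Gram matrix of $a_0,\dots,a_k$ has its eigenvalues in $[1/2,3/2]$.
- **(I2)** For $j\le k$, we have $\rho_j\ge K$, $\tau_j\ge1$ and $P_{Q^k}Ax^j=(y^j,\tau_j)$.
- **(I3)** The problem given by $Q^k$ has a solution with $\|z\|^2\le48nK$.

Assume that these hold at all earlier stages.

*Step 1. We describe the latest move of the method.* Let $k\ge1$. By (I2) and determinism, the run on $Q^{k-1}$ begins with $x^0,\dots,x^k$. Each $g_j$ is a convex combination of $h_0,\dots,h_j$, so $-\nabla g_j$ is a nonnegative combination of $a_0,\dots,a_j$. Lemma 2.2 shows that $\xi^k$ exists and that $\delta^k\ge0$.

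Lemma 2.1(2) gives $\ell(x^{k-1})^2\ge\rho_{k-1}$. From (E), (I1) and Lemma 2.4(2) we obtain

$$\|\omega^k\|^2\ge\tfrac23c^2\rho_{k-1}-1\ge\tfrac12c^2\rho_{k-1}\ge\tfrac12c^2K.\tag{3.2}$$

For the solution $z$ in (I3), condition (F) gives $\|x^k\|\le2\|z\|$. Hence $\|\xi^k\|^2\le384nK$, and Lemma 2.4(1) yields

$$\sum_{i=1}^kX_i\le\|\zeta^k\|^2\le770nK,\qquad\sum_{i=0}^kD_i\le2nK.\tag{3.3}$$

The last inequality also holds for $k=0$.

*Step 2. We prove* (I1) *for every choice $\gamma_k\ge\sqrt{\phi_k}$.* The prescribed Gram matrix is $I-B-B^T$, where $B$ is strictly lower triangular with rows $(u^i+v^i)/\gamma_i$. It suffices to show that $\|B\|\le1/4$.

Let $\|w\|=1$ and $W=\sum_{i=1}^k\phi_i\langle\omega^i,w\rangle^2$. Since $\gamma_i^2\ge\phi_i$, inequality (3.2) gives

$$\sum_i\frac{\langle u^i,w\rangle^2}{\gamma_i^2}\le\frac{64W}{c^4K^2}.\tag{3.4}$$

Consider a round beginning at $m\ge1$. Summing over its indices, we have

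$$\sum_i\frac1{\Lambda_i^2\phi_i}\le K^{-1/2}\sum_i\frac{D_i}{\Lambda_i^{3/2}}\le K^{-1/2}\Big(D_m^{-1/2}+\int_{D_m}^\infty x^{-3/2}\,dx\Big)=\frac3{\sqrt{KD_m}}.$$

Because $m$ is a restart, $\rho_{m-1}>D_m$, and (3.2) gives $\|\omega^m\|^4\ge c^4KD_m/4$. Thus this round contributes at most

$$\frac{768}{c^4K^2}\,\phi_m\langle\omega^m,w\rangle^2$$

to $\sum_i\langle v^i,w\rangle^2/\gamma_i^2$. The first round contributes nothing. Combining this with (3.4), we get

$$\|Bw\|\le\frac{(8+\sqrt{768})\sqrt W}{c^2K}.$$

Lemma 2.4(3) and the choice of $K$ give $W\le21000(1+\log(1/c))$. Hence $\|B\|<1/4$.

It follows that $a(\gamma)$ exists and is continuous in $\gamma$. The point $y$ in part (c) is the unique minimizer of

$$\|y-x^k\|^2+\max\{0,g_0(y),\dots,g_{k-1}(y),h(y)\}^2.$$

This function is jointly continuous in $(y,\gamma)$ and uniformly strongly convex in $y$. Therefore $y$, $\tau$, $\nabla g=(x^k-y)/\tau$ and $\rho$ are continuous in $\gamma$. Since $\rho(\gamma)\le\gamma^{-2}$, the number $\gamma_k$ exists. Its minimality gives

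$$\text{either}\quad\gamma_k^2=\phi_k,\qquad\text{or}\quad\rho_k=\Lambda_k\ \text{ and }\ \gamma_k^2\le1/\Lambda_k.\tag{3.5}$$

In both cases $\gamma_k^2\le1/K$.

*Step 3. We prove* (I2). Write $-\nabla g_j=\sum_{i\le j}b^j_ia_i$. Since $g_j$ is a convex combination of $h_0,\dots,h_j$,

$$b^j\ge0,\qquad \sum_ib^j_i\le K^{-1/2},\qquad b^j_j\le\gamma_j.\tag{3.6}$$

In particular, $\rho_k\ge K$. From (3.2) and (3.6) we also have, for all $i,j\le k$,

$$0\le\langle u^i,b^j\rangle\le\phi_i/2,\qquad0\le\langle v^i,b^j\rangle\le1/\Lambda_i.\tag{3.7}$$

Put $\tau_j'=\tau_j(1-\langle v^j,b^j\rangle)$, so that $\tau_j/2\le\tau_j'\le\tau_j$. By (2.1) and (3.1),

$$\tau_j\ge h_j(y^j)\ge T_j-\tau_j\gamma_j^2+\tau_j\langle v^j,b^j\rangle.\tag{3.8}$$

Thus $\tau_j'\ge T_j/(1+2\gamma_j^2)$. The first alternative in (3.5) gives $\tau_j'\ge1+6/\Lambda_j$, and the second gives $\tau_j'\ge1+3/\Lambda_j$. In particular, $\tau_k\ge1$.

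Let $m$ begin the round containing $k$, and put $U=1+6/\Lambda_k$. We claim that

$$\tau_j'\ge U\qquad\text{for }m\le j<k.\tag{3.9}$$

Under the first alternative at $j$, this follows from $\Lambda_j\le\Lambda_k$. Under the second, $D_{j+1}\ge\rho_j=\Lambda_j$ because $j+1$ is not a restart. Then $\Lambda_k\ge2\Lambda_j$, which again gives (3.9).

For $j<k$, equations (2.1) and (3.1) yield

$$h_k(y^j)=T_k-\langle u^k+v^k,\xi^k-\xi^j\rangle+\tau_j\langle u^k+v^k,b^j\rangle.\tag{3.10}$$

Here $\langle u^k,\xi^k-\xi^j\rangle\ge\langle u^k,\delta^k\rangle=4\phi_k$. Also $T_k-4\phi_k\le U(1-\phi_k)$, because $U\le4/3$.

If $m\le j<k$, then $v^k\le v^j$, and (3.7) and (3.9) give

$$h_k(y^j)\le\tau_j'(1-\phi_k)+\tfrac12\tau_j\phi_k+(\tau_j-\tau_j')\le\tau_j.$$

If $j<m$, then $\langle v^k,\xi^k-\xi^j\rangle\ge\langle v^k,\delta^m\rangle=8/\Lambda_k$, and so

$$h_k(y^j)\le U-\phi_k-\frac8{\Lambda_k}+\tau_j\Big(\phi_k+\frac1{\Lambda_k}\Big)\le1+(\tau_j-1)\Big(\phi_k+\frac1{\Lambda_k}\Big)\le\tau_j.$$

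The function $g_k$ is a convex combination of $h_k$ and $g_0,\dots,g_{k-1}$. Hence all earlier answers lie in $Q^k$. The new answer lies in $Q^k$ by construction, and Lemma 2.1(2) gives (I2).

*Step 4. We prove* (I3). If $j<k$ and $j+1$ is not a restart, then $\rho_j\le D_{j+1}$. Each remaining index $j\le k$ is the last one so far in its round, and $\rho_j\le\Lambda_j$. By (3.3),

$$\sum_{j\le k}\rho_j\le2\sum_{j\le k}D_j\le4nK.\tag{3.11}$$

If $\|\nabla g_j\|\ge\gamma_j$, put $\eta^j=2b^j/\|b^j\|^2$. Otherwise let $\eta^j$ have the single nonzero entry $2/\gamma_j$, in position $j$. By (I1), $\|\eta^j\|^2\le6\rho_j$ in both cases.

Let $\eta$ be the coordinatewise maximum of $\eta^0,\dots,\eta^k$. Choose $z\in\operatorname{span}\{a_0,\dots,a_k\}$ with $\langle a_i,z\rangle=\eta_i$ for $i\le k$. Then

$$\|z\|^2\le2\|\eta\|^2\le12\sum_{j\le k}\rho_j\le48nK.$$

Since $T_i\le2$ and $\langle a_i,x^i\rangle\le0$, we have $h_i(z)\le2-\gamma_i\eta_i$. Taking convex combinations gives $g_j(z)\le2-\langle b^j,\eta\rangle$.

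We now check $g_j(z)\le0$ by induction on $j$. If $\|\nabla g_j\|\ge\gamma_j$, it follows from $\eta\ge\eta^j$. Otherwise $h_j(z)\le0$, and $g_j$ is a convex combination of $h_j$ and the earlier $g_i$. This proves (I3).

*Step 5.* Lemma 2.3 applies to $Q^{n-1}$. It gives a model problem with $p(\hat x)\ge1/8=LR^2/(400nK)$, which implies the stated bound. □

Together with (1.5) for $s=1$, the theorem determines the optimal order. For each fixed $c\in(0,1]$, the best dimension-independent guarantee among methods satisfying (F) and (E) is $\Theta(LR^2/n)$. The best iterate of (1.3) attains it.

A simpler version of the construction handles methods that take long steps only occasionally.

**Theorem 3.3.** *Let $n,q\ge1$ be integers, $R>0$ and $0<c\le1$. Suppose that, on all model problems, a method satisfies* (F) *at every step and* (E) *at least once in any $q$ consecutive steps. Then on some model problem*

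$$p(\hat x)\ge\frac{10^{-8}c^2}{q^2\sqrt{1+\log(nq/c)}}\cdot\frac{LR^2}{n}.$$

*Proof.* Take $K=10^5(q/c)^2\sqrt{1+\log(nq/c)}$ and $R^2=50nK$. At stage $k$, let $m\le k$ be the last index for which the step from $x^{m-1}$ to $x^m$ satisfies (E). If there is none, put $m=0$. Then $k-m<q$. With $X_0=0$, use part (c) of Construction 3.1 with

$$\gamma_k^{-2}=K+\frac{\varepsilon X_m}q,\qquad T_k=(1-\gamma_k^2)^{-2(q-k+m)},\qquad u^k=\frac{4q\gamma_k^2\,\delta^m}{\|\delta^m\|^2},\qquad v^k=0,$$

where $u^k=0$ if $m=0$. Note that $T_k\le1+3q\gamma_k^2\le2$. We verify (I1)–(I3) again.

As in Step 1, we have $\delta^k\ge0$, the first chain of inequalities in (3.3) holds, and $\|\delta^m\|^2\ge c^2K/2$ if $m\ge1$. Each $m$ serves at most $q$ stages. Lemma 2.4(4) therefore gives

$$\|B\|^2\le\frac{64q^4}{\varepsilon c^4K^2}\log\sqrt{770nK}<\frac1{16},$$

which proves (I1).

Relations (3.6), (3.8) and (3.10) remain valid. They give $\rho_j\ge K$, $\tau_j\ge(1-\gamma_j^2)T_j\ge1$ and $\langle u^k,b^j\rangle\le\gamma_k^2$. If $m\le j<k$, then $\gamma_j=\gamma_k$ and $T_k\le(1-\gamma_k^2)\tau_j$, so

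$$h_k(y^j)\le T_k+\tau_j\gamma_k^2\le\tau_j.$$

If $j<m$, then

$$h_k(y^j)\le T_k-4q\gamma_k^2+\tau_j\gamma_k^2\le1+(\tau_j-1)\gamma_k^2\le\tau_j.$$

This proves (I2).

Finally, $\sum_j\rho_j\le\sum_j\gamma_j^{-2}\le nK+\varepsilon\sum_iX_i\le2nK$. This replaces (3.11), and the rest of Steps 4 and 5 is unchanged. □

## 4. The Lower Bound Forced by the Descent Estimate

Condition (D) permits short steps. If a known halfspace containing $S$ lies at distance $d\gg\ell(x^k)$, a step of length about $\ell(x^k)^2/(2d)$ towards it satisfies (D). Section 3 therefore does not apply. We show instead that a method satisfying (D) can only rarely afford a short move along the newest direction.

**Theorem 4.1.** *Let $n\ge1$ and $R>0$. Suppose that a method satisfies* (D) *at every step on all model problems. Then on some model problem*

$$p(\hat x)\ge10^{-8}\,\frac{LR^2}{n^{3/2}}.$$

*Proof.* Put $\gamma=(10^5n)^{-1/4}<1/10$ and $R^2=10^7n^{3/2}$. For $k=0,\dots,n-1$ we construct a maximum $f_k$ of affine functions, a level $\theta_k$, and a solution $z^k=\sum_{j\le k}\eta_je_j$ of $f_k\le0$.

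For $k\ge1$, let $x^k$ be the $k$th iterate on $\operatorname{epi}f_{k-1}$, and let $\sigma_k=\langle x^k,e_{k-1}\rangle$. Use the first applicable row of Table 1. Stage $0$ uses Case II with $\theta_0=2$ and $f_{-1}=-\infty$.

**Table 1:** The choices at stage $k$, where $T_k=\theta_k(1+\|a_k\|^2)$.

| Case | Condition | $a_k$ | $\theta_{k-1}-\theta_k$ | $\eta_k$ |
|---|---|---|---|---|
| I | $f_{k-1}(x^k)>\theta_{k-1}-10\gamma^2$ | none | $18\gamma^2$ | $0$ |
| II | stage $k-1$ used I or IV | $\gamma e_k$ | $2\gamma^2$ | $T_k/\gamma$ |
| III | $\sigma_k\ge1/(2\gamma)$ | $\gamma e_k-8\gamma^3e_{k-1}$ | $0$ | $T_k/\gamma+32\gamma$ |
| IV | otherwise | $\gamma^2e_k+\frac16\gamma^3e_{k-1}$ | $2\gamma^2$ | $T_k/\gamma^2-\frac1{12}$ |

In Case I, let $f_k=f_{k-1}$, and let $(y^k,\tau_k)$ be the answer at $x^k$. In the other cases put

$$h_k(y)=T_k-\langle a_k,y-x^k\rangle,\qquad f_k=\max\{f_{k-1},h_k\},\qquad(y^k,\tau_k)=(x^k+\theta_ka_k,\ \theta_k).$$

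All the vectors $a_k$ have norm at most $2\gamma$.

Let $J_k$ count the stages among $0,\dots,k$ that use Case I or IV, with $J_{-1}=0$. We prove by induction that $z^k$ is a solution with $\|z^k\|^2\le R^2-1$, that the $(y^j,\tau_j)$ for $j\le k$ are the answers for $\operatorname{epi}f_k$, that $\tau_j\ge\theta_j\ge1$, and that

$$J_k\le1680\,n\gamma^2.\tag{4.1}$$

Since (D) implies (F), Lemma 2.2 gives $x^k\in\operatorname{span}\{e_0,\dots,e_{k-1}\}$. Consequently $y^k\in\operatorname{span}\{e_0,\dots,e_k\}$.

*Step 1. We bound the level and the solution.* Apart from stage $0$, each use of Case II follows Case I or IV. Thus

$$2-\theta_k\le20\gamma^2J_{k-1}+18\gamma^2<1.$$

Hence $1\le T_k\le3$, and $1/\gamma\le\eta_k\le4/\gamma$ in Cases II and III.

The old constraints do not involve $e_k$, so $z^k$ satisfies them. In Case II, $h_k(z^k)=0$. Cases III and IV always follow Case II or III. In Case III we therefore have $\eta_{k-1}-\sigma_k\le4/\gamma$, and in Case IV we have $\eta_{k-1}-\sigma_k\ge1/(2\gamma)$. In both, substitution gives $h_k(z^k)\le0$. Moreover,

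$$\|z^k\|^2\le\frac{16n}{\gamma^2}+\frac{9(J_{k-1}+1)}{\gamma^4}\le6\cdot10^6n^{3/2}\le R^2-1.$$

*Step 2. We check the answers.* In Case I, Lemma 2.1 gives $\tau_k\ge f_{k-1}(x^k)-4\gamma^2\tau_k$. Hence $\tau_k\ge\theta_{k-1}-18\gamma^2=\theta_k$.

In the other cases, for $k\ge1$,

$$f_{k-1}(y^k)\le f_{k-1}(x^k)+8\gamma^2\le\theta_{k-1}-2\gamma^2\le\theta_k.$$

By Lemma 2.1(2), it remains to show that $h_k(y^j)\le\theta_{k-1}$ for $j<k$. In Case II, $h_k(y^j)=\theta_k(1+\gamma^2)\le\theta_{k-1}$. In Cases III and IV we have $0\le\langle y^j,e_{k-1}\rangle\le2\gamma$, which gives, respectively,

$$h_k(y^j)\le\theta_k+2(\gamma^2+64\gamma^6)-8\gamma^3\Big(\frac1{2\gamma}-2\gamma\Big)\le\theta_{k-1},$$

$$h_k(y^j)\le\theta_k+4\gamma^4+\frac{\gamma^2}{12}\le\theta_{k-1}.$$

*Step 3. We prove (4.1).* Put $E_0=0$ and $E_{k+1}=\|x^{k+1}-z^k\|^2$. By orthogonality, $\|x^k-z^k\|^2=E_k+\eta_k^2$. Condition (D) on $\operatorname{epi}f_k$ gives

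$$E_{k+1}-E_k\le\eta_k^2-\ell(x^k)^2.\tag{4.2}$$

In Case I, $\ell(x^k)\ge1/(2\gamma)$, so the right side is at most $-1/(4\gamma^2)$. In the other cases, $\ell(x^k)=T_k/\|a_k\|$. In Case II the right side is therefore zero. For the last two cases we use $1/(\mu^2+\nu^2)\ge\mu^{-2}-\nu^2\mu^{-4}$. In Case III the right side is at most

$$64T_k+1024\gamma^2+64T_k^2\gamma^2\le210.$$

In Case IV it is at most

$$-\frac{T_k}6\Big(1-\frac{T_k}6\Big)\frac1{\gamma^2}+\frac1{144}\le-\frac1{8\gamma^2}.$$

Summing (4.2) gives $0\le E_{k+1}\le210n-J_k/(8\gamma^2)$, which is (4.1).

The induction is complete. Lemma 2.3, applied to $f_{n-1}$, yields $p(\hat x)\ge1/8\ge10^{-8}LR^2n^{-3/2}$. □

## 5. Examples

In the following examples all parameters are chosen deterministically. The lower bounds apply to the last iterate, the best evaluated iterate, any average, and any other output.

*Example 5.1.* In (1.3), allow adaptive relaxations $s_k\in[c,2]$ and adaptive positive weights. On a model problem the weights cancel from the step, so (F) and (E) hold and Theorem 3.2 applies. If up to $q-1$ steps of the fixed-step method [2] are inserted between consecutive extrapolated steps, Theorem 3.3 applies.

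*Example 5.2.* By [4, (3.6) and (3.8)], the halfspace

$$H_j=\{z:\langle\nabla p(x^j),x^j-z\rangle\ge2p(x^j)\}$$

contains $S$, and its distance from $x^j$ is $\ell(x^j)$. Let $Y_k$ be any closed convex set computed from the answers, with $\bigcap_{j\le k}H_j\subseteq Y_k\subseteq H_k$. Consider

$$x^{k+1}=x^k+s_k(P_{Y_k}x^k-x^k),\qquad c\le s_k\le2.$$

This method satisfies (F) and (E). Hence no rule of this form for storing, discarding or aggregating halfspaces improves the order in (1.5).

*Example 5.3.* The function $p$ is convex and $L$-smooth with minimum zero, and the answers determine its values and gradients. Theorem 3.2 therefore transfers to smooth convex minimization of a function $F$ with known optimal value $F^*$. Every deterministic first-order method whose query points are Fejér monotone, with steps of length at least a fixed multiple of $(F(x^k)-F^*)/\|\nabla F(x^k)\|$, has worst-case error $\Omega(LR^2/n)$ in dimension $n+1$. This extends the lower bound of [11] from one algorithm to the whole class. The class includes the Polyak minorant method [10] with cutting-plane minorants and any amount of memory.

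*Example 5.4.* Suppose that all the sets $C_i$ and $Q_j$ are affine. Then $S$ lies in each hyperplane $\partial H_j$. Projecting $x^k$ onto $\bigcap_{j\le k}\partial H_j$ is Craig's method [17], and it satisfies (F), (E) and (D).

Until a solution is reached, its steps are nonzero and mutually orthogonal. The affine hull of $x^0,\dots,x^{n-1}$ is thus $x^0$ plus the Krylov space of dimension $n-1$ generated by $\nabla^2p$ and $\nabla p(x^0)$. Since the projections are affine maps, the answers determine $p$ on this hull, and the method can return a minimizer there. The hull contains the point produced by $n-1$ steps of Nesterov's method, so the output satisfies $p(\hat x)=O(LR^2/n^2)$. Affine examples, and in particular quadratics such as that of [11], therefore cannot establish any of our three theorems.

Theorem 3.2 is sharp in $n$ for fixed $c$. We have not optimized the numerical constants, and we do not claim that the dependence on $c$ and $q$, the logarithm in Theorem 3.3, or the exponent in Theorem 4.1 is sharp. The results do not cover randomized methods or methods that evaluate projections at auxiliary points.
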